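\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bF}{\overline{F}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Minimum Penalties for Truthful Reports\\ with Arbitrary Partial Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk-neutral player reports a fixed private consumption in each of $T$ rounds, and no report may fall below a random signal seen by a center. Wu, Khodabakhsh, Li, Nikolova and Pountourakis charge a penalty proportional to the change between consecutive reports, and they find the least truthful penalty rate for i.i.d.\ Bernoulli signals. We find the least rate for every signal process, with any marginals, any dependence over time and any forecasts, and for every level of approximate truthfulness. For i.i.d.\ signals we also give an explicit optimal strategy at every rate.

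No such rate gives complete truthfulness for continuous i.i.d.\ signals, but other penalties can. Among all mechanisms that bill constant reports at face value, we determine exactly the least worst-case relative overcharge needed for complete truthfulness. It is exponentially small in $T$ for i.i.d.\ Bernoulli signals and equals $1/(T-1)$ for i.i.d.\ uniform signals. In the uniform case a fixed fee per revision also works, and the least such fee is $T/(T-1)$ times one round's honest bill. Finally, we extend the Nash equilibrium threshold for cost sharing to heterogeneous players, exactly for all-or-nothing signals and within an explicit factor in general.
\end{abstract}

\section{Introduction}

A center sells a service to a player for $T$ rounds. The player uses the same amount $D$ in every round, but the center sees only a random lower bound on it. The player is therefore asked to state her usage, and any statement at or above the current lower bound is accepted. The center wants a billing rule under which she states $D$ and pays nothing extra for doing so.

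Wu, Khodabakhsh, Li, Nikolova and Pountourakis \cite{WKLNP} formalized this game for electricity customers with solar panels, whose meters show consumption net of production. Their \emph{flux mechanism} bills the reported amount and adds $r$ times the absolute change from the previous report. Suppose the signals are i.i.d.\ $Ber(p)$, meaning that each equals $D$ with probability $p\in(0,1)$ and $0$ otherwise. Their main theorem says that honesty is optimal exactly when
\begin{equation}\label{eq:R}
r\ \ge\ R_T(p):=\frac{1-(1-p)^T}{p-p(1-p)^{T-1}}.
\end{equation}
For other i.i.d.\ signals they give a sufficient rate for \emph{$\alpha$-truthfulness}, which asks that all reports be at least $\alpha D$.

Solar production departs from the Bernoulli model in three ways. Weather persists from day to day, it can be forecast, and production varies continuously. We will see that each of these can make the rate \eqref{eq:R} insufficient. This paper gives a threshold that accounts for all three, and then asks how much better other mechanisms can do.

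\subsection{Our Contribution}

As in \cite{WKLNP}, the player minimizes her expected total payment and ties are resolved in favor of truthfulness. Our first question concerns the flux mechanism itself.
\begin{quote}
Which rates are truthful when nothing is assumed about the law of the signals?
\end{quote}
Let $\cF_t$ be the player's information in round $t$. Let $\tau_t(a)$ be the first round from $t$ on whose signal is at least $a$, or $T+1$ if there is none.

\medskip
\noindent{\bf Main Result 1} (Theorem~\ref{thm:main})
{\em For every signal process in $[0,D]$ and every $\alpha\in(0,1]$, the flux mechanism is $\alpha$-truthful if and only if $r\ge\rho(\alpha D)$, where}
\begin{equation}\label{eq:rho}
\rho(a):=\max_{1\le t\le T}\ \esssup\ \frac{\E[\tau_t(a)-t\mid\cF_t]}{\one\{t>1\}+\Pr(\tau_t(a)\le T\mid\cF_t)}.
\end{equation}

The threshold \eqref{eq:R} is the case of i.i.d.\ Bernoulli signals and $\alpha=1$. The formula also shows that the sufficient rate of \cite[Theorem 4.1]{WKLNP} is necessary for i.i.d.\ signals that have no atom at $\alpha D$ and fall below it with positive probability. Table~\ref{tab} lists further cases. For example, in a long game each round of perfect foresight adds one to the required rate.

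\medskip
\noindent{\bf Main Result 2} (Theorem~\ref{thm:strategy})
{\em For i.i.d.\ signals $y_t$ with any distribution, and for any rate $r$, there are explicit quantiles $u_1,\dots,u_T$ such that it is optimal to report}
\[
b_1=\max\{y_1,u_1\},\qquad b_t=\max\{y_t,\min\{b_{t-1},u_t\}\}\quad(t\ge2).
\]

If i.i.d.\ signals have no atom at $D$, then $\rho(D)=\infty$. A small lie is rarely exposed, and the flux penalty for it is also small. This is the impossibility for continuous distributions observed in \cite{WKLNP}, and it leads to our second question.
\begin{quote}
When can some other mechanism achieve complete truthfulness, and how mild can it be?
\end{quote}
We consider all mechanisms that bill a constant sequence of reports at face value. Such a mechanism has \emph{overcharge} $\theta$ if the total bill never exceeds $(1+\theta)T$ times the largest report.

\medskip
\noindent{\bf Main Result 3} (Theorems~\ref{thm:rebill} and~\ref{thm:fee}, Corollary~\ref{cor:rebill})
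{\em For every signal process, the least overcharge of a truthful mechanism is given by formula \eqref{eq:theta}. For i.i.d.\ signals with CDF $F$, not identically $D$, it is finite if and only if
\[
\Lambda:=\sup_{x<D:\,F(x)>0}\ \frac{D-x}{1-F(x)}<\infty .
\]
In that case a fixed fee for each change of report also achieves truthfulness, and the least such fee lies between $\Lambda$ and $\frac{T}{T-1}\Lambda$.}
\medskip

The condition holds whenever $F$ has a density bounded away from zero near $D$.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|c|}
\hline
Signals & Mechanism & Least truthful parameter\\\hline
i.i.d., $\Pr(y_t=D)=p$ & flux & $r=R_T(p)$\\\hline
the same, seen $k\le T-2$ rounds ahead & flux & $r=\frac{k+(1-q^{T-k})/p}{1-q^{T-k-1}}$\\\hline
i.i.d.\ $Ber(p)$ & best possible & $\theta=\frac{q^{T-1}}{1-q^{T-1}}$\\\hline
i.i.d.\ $U(0,D)$ & flux & none\\\hline
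i.i.d.\ $U(0,D)$ & best possible & $\theta=\frac1{T-1}$\\\hline
i.i.d.\ $U(0,D)$ & fixed fee & $K=\frac{T}{T-1}D$\\\hline
\end{tabular}
\caption{Exact thresholds for complete truthfulness, with $p\in(0,1)$ and $q=1-p$.}
\label{tab}
\end{table}

Finally, suppose several players split a cost $C$ per round in proportion to their reports. The analysis in \cite{WKLNP} assumes identical players and leaves the asymmetric case open. We treat its Nash equilibrium version.

\medskip
\noindent{\bf Main Result 4} (Theorem~\ref{thm:multi})
{\em Let player $i$ have consumption $D_i>0$ and single-player threshold $\rho_i$, and let $W=\sum_iD_i$. With at least two players and flux penalties, always reporting the truth is a Nash equilibrium if and only if $r\ge\max_i r_i$, where
\[
\Big(1-\frac{D_i}{W}\Big)\frac CW\,\rho_i\ \le\ r_i\ \le\ \frac CW\,\rho_i .
\]
The upper bound is exact if player $i$'s signals take values in $\{0,D_i\}$. For i.i.d.\ signals with any distribution, we compute $r_i$ exactly when $D_i\le W/2$ and the atom at $D_i$ has mass at most $(1-D_i/W)^2$.}

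\subsection{Related Works}

The closest work is \cite{WKLNP}, which develops a proposal of Khodabakhsh et al.\ \cite{KHNP}. We take from it the model and the idea of weighing the savings from a spell of lying against the penalties at its ends. Our Lemma~\ref{lem:one} is their Bernoulli solution (their Theorems 3.1 and 3.2), and we include a short proof only for completeness. We know of no later work that sharpens their thresholds.

Splitting a total variation objective into binary problems, one for each level, and comparing these by submodularity is standard in image processing \cite{Hoc,CD}. Guo and Tomecek \cite{GT} use a similar correspondence between singular stochastic control and optimal switching. We apply this known technique to the reporting game.

Mechanism design with lies that are detected at random is studied in \cite{CESY,BK}. The principle that a detected offense may as well receive the largest permitted punishment goes back to Becker \cite{Bec} and is common in the auditing literature \cite{BS}. Meir, Wagner and Ben-Porat \cite{MWB} use it in a one-shot model in which honest agents are never punished. Theorem~\ref{thm:rebill} rests on the same principle. Charging for earlier periods after a detection is familiar from tax enforcement \cite{EH}. In our game the center chooses no audits, and a signal that exposes a lie need not reveal the truth.

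\section{Problem Statement}

Fix $T\ge2$ and $D>0$. We number the rounds $1,\dots,T$ in chronological order, whereas \cite{WKLNP} counts down. A \emph{signal process} consists of a filtration $\cF_1\subseteq\dots\subseteq\cF_T$ and $\cF_t$-measurable signals $y_t\in[0,D]$. Here $\cF_t$ is everything the player knows when she reports in round $t$, including forecasts and private coins. Round $t$ of the flux mechanism with rate $r\in[0,\infty)$ has three steps.
\begin{itemize}
\item Both parties see $y_t$.
\item The player chooses an $\cF_t$-measurable report $b_t\ge y_t$.
\item She pays $b_t$, and also $r|b_t-b_{t-1}|$ if $t\ge2$.
\end{itemize}
The expected cost of the \emph{strategy} $b=(b_1,\dots,b_T)$ is
\[
J_r(b)=\E\Big[\sum_{t=1}^Tb_t+r\sum_{t=2}^T|b_t-b_{t-1}|\Big].
\]
We drop the subscript when $r$ is fixed. In each specific mechanism below, replacing every $b_t$ by $\min\{b_t,D\}$ does not raise the payment, so we assume $b_t\le D$. Relations between random variables hold almost surely.

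\begin{definition}
A mechanism is \emph{$\alpha$-truthful} if some optimal strategy has $b_t\ge\alpha D$ for all $t$. It is \emph{(completely) truthful} if this holds for $\alpha=1$.
\end{definition}

Unless foresight is mentioned, \emph{i.i.d.\ signals} means that each $y_t$ has CDF $F$ and that $y_{t+1}$ is independent of $\cF_t$. We then write $\bF=1-F$. A positive number divided by zero is $\infty$. For $p\in[0,1]$ put $S_n(p)=\sum_{j=0}^{n-1}(1-p)^j$, so that $pS_n(p)=1-(1-p)^n$, and put
\[
R_T(p)=\frac{S_T(p)}{pS_{T-1}(p)},\qquad H_1(p)=1,\qquad
H_n(p)=\min\Big\{\frac{S_n(p)}{1+pS_{n-1}(p)},\ \frac1{2p}\Big\}\quad(n\ge2).
\]
This agrees with \eqref{eq:R}. The functions $R_T$ and $H_n$ are nonincreasing in $p$, and $R_T(p)\ge1/p$.

\section{Arbitrary Signal Processes}\label{sec:flux}

A strategy for general signals may involve many partial lies and partial corrections. We separate them by recording, for each level $x$, only whether the report exceeds $x$. The lemmas of this section are proved in Appendix~\ref{app:flux}.

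\subsection{Layers}

\begin{definition}[Layers]
For $x\in[0,D)$, an \emph{$x$-layer} is an adapted $\{0,1\}$-valued process $\beta$ with $\beta_t=1$ whenever $y_t>x$. The $x$-layer of a strategy $b$ is $\beta^x_t=\one\{b_t>x\}$.
\end{definition}

We apply $J$ to layers by the same formula as to strategies, so the all-ones layer costs $T$. The symbols $\wedge$ and $\vee$ denote the pointwise minimum and maximum.

\begin{lemma}\label{lem:basic}
An optimal strategy exists. Every strategy satisfies $J(b)=\int_0^DJ(\beta^x)\,dx$. Any two layers, at the same or different levels, satisfy $J(\beta\wedge\gamma)+J(\beta\vee\gamma)\le J(\beta)+J(\gamma)$.
\end{lemma}

Suppose the player drops below $a$ in round $t$ and stays there as long as the signals allow. The length of this spell and the number of its penalized ends are
\[
L_t(a)=\tau_t(a)-t,\qquad e_t(a)=\one\{t>1\}+\one\{\tau_t(a)\le T\}.
\]
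Where the denominator in \eqref{eq:rho} vanishes, the numerator is $T$. Hence for finite $r\ge0$,
\begin{equation}\label{eq:char}
r\ge\rho(a)\quad\Longleftrightarrow\quad \E[L_t(a)-re_t(a)\mid\cF_t]\le0\ \text{ for all }t.
\end{equation}
The next lemma says that these spells decide the behavior of all layers below $a$.

\begin{lemma}\label{lem:spell}
Let $a\in(0,D]$.
\begin{enumerate}
\item[(i)] If $r\ge\rho(a)$ and $x<a$, then every $x$-layer costs at least $T$. If $r>\rho(a)$, then only the all-ones layer costs exactly $T$.
\item[(ii)] If $r<\rho(a)$, then for some $x<a$ there is an $x$-layer of cost less than $T$.
\end{enumerate}
\end{lemma}

\subsection{Main Theorems}

\begin{theorem}\label{thm:main}
For every signal process and every $\alpha\in(0,1]$, the flux mechanism with rate $r$ is $\alpha$-truthful if and only if $r\ge\rho(\alpha D)$. If $r>\rho(\alpha D)$, then every optimal strategy has $b_t\ge\alpha D$ for all $t$.
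\end{theorem}

\begin{proof}
Put $a=\alpha D$. Suppose $r\ge\rho(a)$ and let $b$ be optimal. The strategy $b\vee a$ has the same layers as $b$ at levels $x\ge a$, and all-ones layers at levels $x<a$. By Lemmas~\ref{lem:basic} and~\ref{lem:spell}(i), $J(b\vee a)\le J(b)$, so $b\vee a$ is optimal. If $\Pr(b_t<a)>0$ for some $t$, then $\beta^x$ differs from the all-ones layer for all $x$ in some interval below $a$. For $r>\rho(a)$ this would give $J(b\vee a)<J(b)$, which proves the last claim.

Now suppose $r<\rho(a)$, and let $b$ be any strategy with $b_t\ge a$ for all $t$. We show that $b$ is not optimal. Since $b$ may move freely above $a$, we must control the effect of a deviation on the higher layers.

By Lemma~\ref{lem:spell}(ii) there is $x<a$ such that the infimum $v$ of $J$ over $x$-layers is less than $T$. Given $\eta>0$, choose an $x$-layer $\gamma$ with $J(\gamma)\le v+\eta$, and set
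\[
b'_t=\begin{cases}b_t&\text{if }\gamma_t=1,\\ x&\text{if }\gamma_t=0.\end{cases}
\]
This is a strategy, because $\gamma_t=0$ implies $y_t\le x$. We compare the layers of $b$ and $b'$ at each level $z$.
\begin{itemize}
\item For $z<x$, both layers are all ones.
\item For $x\le z<a$, the all-ones layer is replaced by $\gamma$. The cost changes by at most $v+\eta-T$.
\item For $z\ge a$, the layer $\beta^z$ is replaced by $\beta^z\wedge\gamma$. Since $\beta^z\vee\gamma$ is an $x$-layer, it costs at least $v$, and so
\[
J(\beta^z\wedge\gamma)\le J(\beta^z)+J(\gamma)-J(\beta^z\vee\gamma)\le J(\beta^z)+\eta .
\]
\end{itemize}
Integrating gives $J(b')-J(b)\le(a-x)(v-T)+D\eta$, which is negative for small $\eta$.
\end{proof}

The formula is easy to evaluate in specific models.

\begin{corollary}\label{cor:models}
Let $a\in(0,D]$, $p\in(0,1)$ and $q=1-p$.
\begin{enumerate}
\item[(a)] Suppose $\Pr(y_1<a)>0$, and $\Pr(y_{t+1}\ge a\mid\cF_t)=p$ on $\{y_t<a\}$ for each $t<T$. Then $\rho(a)=R_T(p)$. In particular this holds for i.i.d.\ signals with $p=\Pr(y_t\ge a)$.
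\item[(b)] Suppose the $y_t$ are independent with $\Pr(y_t\ge a)=p$, and $\cF_t=\sigma(y_j:j\le t+k)$ for some $0\le k\le T-2$. Then
\[
\rho(a)=\frac{k+S_{T-k}(p)}{1-q^{T-k-1}},
\]
which tends to $k+1/p$ as $T\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use the identity $L_t(a)=\sum_{j=0}^{T-t}\one\{y_t,\dots,y_{t+j}<a\}$.

(a) The ratio in \eqref{eq:rho} is zero on $\{y_t\ge a\}$. On $\{y_t<a\}$, with $n=T-t+1$, it equals $S_n(p)/(\one\{t>1\}+pS_{n-1}(p))$. This is $R_T(p)$ for $t=1$, and it is at most $S_T(p)\le R_T(p)$ for $t>1$.

(b) The numerator is always at most $\sum_{j=0}^{T-1}q^{\max\{j-k,0\}}=k+S_{T-k}(p)$. The denominator is at least $1$ for $t>1$, and at least $1-q^{T-k-1}$ for $t=1$. For $t=1$ both bounds are attained on the event $\{y_1,\dots,y_{k+1}<a\}$.
\end{proof}

Part (a) shows that the marginals alone give no upper bound on the threshold. A stationary Markov chain on $\{0,D\}$ that switches state with probability $p$ has $Ber(1/2)$ marginals, yet it requires the rate $R_T(p)\ge1/p$.

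For i.i.d.\ signals each layer is a Bernoulli game, so the solution of \cite{WKLNP} applies to it.

\begin{lemma}[{cf.\ \cite[Theorems 3.1 and 3.2]{WKLNP}}]\label{lem:one}
Let the signals be i.i.d., let $x\in[0,D)$ and let $p=\bF(x)$. The following choices in rounds with $y_t\le x$ define an $x$-layer of minimum cost. Set $\beta_1=1$ if and only if $r\ge R_T(p)$. For $t\ge2$, set $\beta_t=1$ if and only if $\beta_{t-1}=1$ and $r\ge H_{T-t+1}(p)$. The rule for $t\ge2$ is an optimal continuation of any choice of $\beta_1$.
\end{lemma}

These optimal layers fit together into a single strategy.

\begin{theorem}\label{thm:strategy}
Let the signals be i.i.d.\ and let $r\ge0$. With $\sup\emptyset=0$, define
\[
u_1=\sup\{x\in[0,D):R_T(\bF(x))\le r\},\qquad
u_t=\sup\{x\in[0,D):H_{T-t+1}(\bF(x))\le r\}\quad(t\ge2).
\]
Then the strategy $b_1=\max\{y_1,u_1\}$, $b_t=\max\{y_t,\min\{b_{t-1},u_t\}\}$ is optimal.
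\end{theorem}

\begin{proof}
By monotonicity, the condition defining $u_t$ holds for $x<u_t$ and fails for $x>u_t$. We have $b_1>x$ if and only if $y_1>x$ or $u_1>x$. For $t\ge2$, we have $b_t>x$ if and only if $y_t>x$, or both $b_{t-1}>x$ and $u_t>x$. So for $x\notin\{u_1,\dots,u_T\}$, the layer $\beta^x$ is the optimal one from Lemma~\ref{lem:one}. Lemma~\ref{lem:basic} completes the proof.
\end{proof}

\section{Complete Truthfulness for Continuous Distributions}\label{sec:cont}

We now let the center change the mechanism. For i.i.d.\ signals, put $I=\{x\in[0,D):F(x)>0\}$. We assume $I\ne\emptyset$, since otherwise lying is impossible. Since $F(y_t)>0$ almost surely, every report lies in $I\cup\{D\}$.

Recall that $\Lambda=\sup_{x\in I}(D-x)/\bF(x)$. As $\bF$ is nonincreasing, $\Lambda$ is finite if and only if $\liminf_{x\uparrow D}\bF(x)/(D-x)>0$. In that case, for $x\in I\cup\{D\}$,
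\begin{equation}\label{eq:tail}
\E[y_1\one\{y_1>x\}]=x\bF(x)+\int_x^D\bF(z)\,dz\ \ge\ \frac{(D-x)(D+x)}{2\Lambda}\ \ge\ \frac{D(D-x)}{2\Lambda}.
\end{equation}
The proofs omitted from this section are in Appendix~\ref{app:cont}.

\subsection{The Least Overcharge}

\begin{definition}
Consider a mechanism whose total payment $\Pi$ may depend on all reports, all signals and its own random choices. It is \emph{admissible with overcharge} $\theta\in[0,\infty)$ if $\Pi=Tx$ whenever all reports equal $x$, and $\Pi\le(1+\theta)T\max_tb_t$ always. The \emph{re-billing mechanism} charges $Tb_1$ if all reports are equal, and $(1+\theta)T\max_tb_t$ otherwise.
\end{definition}

Under an admissible mechanism an honest player pays $TD$, and a player who under-reports pays at most $(1+\theta)TD$. The flux mechanism is admissible for a suitable $\theta$.

\begin{theorem}\label{thm:rebill}
For any signal process, let $M=\max_ty_t$ and
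\begin{equation}\label{eq:theta}
\theta^*=\sup_{\xi}\frac{\E[D-\max\{\xi,M\}]}{\E[M\one\{M>\xi\}]},
\end{equation}
where $\xi$ ranges over $\cF_1$-measurable variables with $y_1\le\xi\le D$, and $0/0=0$. A truthful admissible mechanism with overcharge $\theta$ exists if and only if $\theta\ge\theta^*$. In that case re-billing is truthful.
\end{theorem}

\begin{proof}
Put $\Phi(\xi)=T\,\E[\max\{\xi,M\}+\theta M\one\{M>\xi\}]$. Then $\theta\ge\theta^*$ if and only if $\Phi(\xi)\ge TD$ for all $\xi$.

Consider the strategy $b_t=\max\{\xi,y_1,\dots,y_t\}$. If $M\le\xi$, all its reports equal $\xi$. Otherwise its largest report is $M$. Its expected cost in any admissible mechanism is therefore at most $\Phi(\xi)$, and truthfulness requires $\Phi(\xi)\ge TD$.

Conversely, under re-billing a strategy with $b_1=\xi$ always pays at least $T\xi$. If $M>\xi$, its reports cannot be constant, so it pays at least $(1+\theta)TM$. Its expected cost is thus at least $\Phi(\xi)$.
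\end{proof}

\begin{corollary}\label{cor:rebill}
For i.i.d.\ signals, let $M'=\max_{t\ge2}y_t$. Then
\[
\theta^*=\sup_{x\in I}\frac{\int_x^DF(z)^{T-1}dz}{\E[M'\one\{M'>x\}]},
\]
and $\theta^*<\infty$ if and only if $\Lambda<\infty$.
\end{corollary}

\begin{example}
For $U(0,D)$, scale so that $D=1$. The numerator is $(1-x^T)/T$ and the denominator is $(T-1)(1-x^T)/T$, so $\theta^*=1/(T-1)$. For $Ber(p)$ with $q=1-p$, the supremum is attained at $x=0$ and $\theta^*=q^{T-1}/(1-q^{T-1})$. Neither value depends on $D$.

For comparison, a truthful flux mechanism for $Ber(p)$ has $r\ge1/p$ and charges $(T-1+r)D$ for the reports $(0,D,\dots,D)$. Its overcharge is therefore at least $q/(pT)$.
\end{example}

\subsection{Fees for Revisions}

Re-billing keeps the total bill small, but its one-time correction can be large. We next consider penalties that, like the flux penalty, depend on two consecutive reports only. A \emph{revision} is a round $t\ge2$ with $b_t\ne b_{t-1}$.

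The \emph{fixed-fee mechanism} charges $c(b_t)$ in each round and a fee $K$ for each revision. The main case is $c(x)=x$. For use in Section~\ref{sec:multi} we allow any continuous, strictly increasing $c$, and we write $g(x)=c(D)-c(x)$ for the saving from reporting $x$. Let $K^*$ be the least truthful fee, or $\infty$ if there is none.

\begin{theorem}\label{thm:fee}
\begin{enumerate}
\item[(a)] For every signal process, $K_0\le K^*\le2K_0$, where $K_0=\sup_{0<a<D}g(a)\rho(a)$.
\item[(b)] For i.i.d.\ signals, with $\Lambda_g=\sup_{x\in I}g(x)/\bF(x)$,
\[
\Lambda_g\ \le\ \sup_{x\in I}g(x)R_T(\bF(x))\ \le\ K^*\ \le\ \frac T{T-1}\Lambda_g .
\]
\end{enumerate}
\end{theorem}

For $c(x)=x$, part (a) says that some fixed fee is completely truthful exactly when the flux threshold for $\alpha$-truthfulness is $O(1/(1-\alpha))$. The last two bounds in part (b) can coincide.

\begin{example}
Let $c(x)=x$, and let the signals be i.i.d.\ with a nonincreasing density $f$ on $[0,D]$ such that $f(D^-)>0$. Then $\Lambda=1/f(D^-)$, and this supremum is approached as $x\uparrow D$. Since $pR_T(p)\to T/(T-1)$ as $p\to0$, we get
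\[
K^*=\frac{T}{(T-1)f(D^-)}.
\]
For $U(0,D)$ this is $\frac T{T-1}D$.
\end{example}

Choosing a fixed fee requires an upper bound on the scale of consumption. Tying the fee to the reports removes this need.

\begin{theorem}\label{thm:scale}
Let the signals be i.i.d.\ with $\Lambda<\infty$. The mechanism that charges $b_t$ in each round and $\kappa\max\{b_{t-1},b_t\}$ for each revision is truthful whenever
\[
\kappa\ge\max\Big\{1,\ \frac{2T}{T-1}\cdot\frac\Lambda D\Big\}.
\]
\end{theorem}

On reports in $\{0,D\}$ this mechanism is the flux mechanism with rate $\kappa$. For uniform signals, $\kappa=4$ makes it completely truthful for every $D$ and every $T$.

\section{Extension: Cost Sharing among Heterogeneous Players}\label{sec:multi}

There are now $N\ge2$ players. Player $i$ has consumption $D_i>0$ and her own signal process, and the processes of different players may be dependent. Put $W=\sum_iD_i$ and $w_i=D_i/W$. In each round player $i$ pays the share $Cb^i_t/\sum_jb^j_t$ of a cost $C>0$, plus her own penalty. The cost is split evenly if all reports are zero.

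In the \emph{truthful profile}, every player reports her consumption in every round, whatever she observes. Against this profile, player $i$ faces a single-player problem with regular payment
\[
c_i(x)=\frac{Cx}{x+W-D_i}.
\]
Let $r_i$ be the least flux rate at which honesty is optimal in that problem, or $\infty$ if there is none. The truthful profile is a Nash equilibrium if and only if $r\ge\max_ir_i$. Let $\rho_i$ be the quantity \eqref{eq:rho} for player $i$ at $a=D_i$. For i.i.d.\ signals, define $F_i$, $I_i$ and $\Lambda_i$ as in Section~\ref{sec:cont}.

\begin{theorem}\label{thm:multi}
\begin{enumerate}
\item[(a)] For all signal processes, $(1-w_i)\frac CW\rho_i\le r_i\le\frac CW\rho_i$. If player $i$'s signals take values in $\{0,D_i\}$, then $r_i=\frac CW\rho_i$.
\item[(b)] If player $i$'s signals are i.i.d., $w_i\le1/2$ and $\Pr(y^i_1=D_i)\le(1-w_i)^2$, then
\[
r_i=\sup_{x\in I_i}\frac{\int_x^{D_i}c_i'(z)\,S_T(\bF_i(z))\,dz}{\int_x^{D_i}\big(1-F_i(z)^{T-1}\big)\,dz}.
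\]
\item[(c)] Suppose each player's signals are i.i.d.\ with $\Lambda_i<\infty$, and replace the flux penalty by a fixed fee $K\ge\frac T{T-1}\frac CW\max_i\Lambda_i$. Then the truthful profile is a Nash equilibrium.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:multi}. For identical players with i.i.d.\ $Ber(p)$ signals, part (a) gives the threshold $\frac C{ND}R_T(p)$ of \cite[Theorem 5.2]{WKLNP}. For uniform signals, part (c) says that $T/(T-1)$ times the largest honest share is a sufficient fee.

\section{Conclusion and Open Problems}

For any signal process, the least truthful flux rate is the worst-case ratio between the expected length of a spell of lying and the expected number of its penalized ends. The failure of complete truthfulness for uniform signals comes from the linear form of the penalty. For i.i.d.\ signals, every admissible mechanism fails exactly when $\Lambda=\infty$.

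Several questions remain. We determine the least fixed fee only within a factor $T/(T-1)$ for general i.i.d.\ signals, and within a factor $2$ for general processes. We do not claim that the constant in Theorem~\ref{thm:scale} is optimal. For cost sharing, we have not treated dominant strategies or approximate equilibria, and we have no exact formula for $r_i$ outside the cases in Theorem~\ref{thm:multi}.

\appendix

\section{Deferred Proofs from Section~\ref{sec:flux}}\label{app:flux}

\subsection{Proof of Lemma~\ref{lem:basic}}

The strategies form a nonempty, closed, bounded and convex subset of the Hilbert space of square-integrable $\mathbb R^T$-valued random variables. The functional $J$ is convex and continuous, so it attains its minimum there.

For $u,u'\in[0,D]$ we have $u=\int_0^D\one\{u>x\}\,dx$ and $|u-u'|=\int_0^D|\one\{u>x\}-\one\{u'>x\}|\,dx$. Tonelli's theorem gives the integral formula.

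For $u,v,u',v'\in\{0,1\}$ we have $(u\wedge v)+(u\vee v)=u+v$ and
\[
|(u\wedge v)-(u'\wedge v')|+|(u\vee v)-(u'\vee v')|\le|u-u'|+|v-v'|.
\]
Indeed, equality holds unless $(u,v)$ and $(u',v')$ are $(0,1)$ and $(1,0)$ in some order, and then the left side is zero. Summing over the rounds and taking expectations gives the last claim.\qed

\subsection{Proof of Lemma~\ref{lem:spell}}

(i) Let $\beta$ be an $x$-layer with $x<a$. Let $A_t\in\cF_t$ be the event that a maximal run of zeros starts in round $t$. Let $\sigma_t$ be the first round $j>t$ with $\beta_j=1$, or $T+1$ if there is none. A signal of at least $a$ forces $\beta$ to be $1$, so $\sigma_t\le\tau_t(a)$ on $A_t$. Each change in $\beta$ begins or ends exactly one run of zeros. Therefore
\begin{align*}
T-J(\beta)&=\sum_{t=1}^T\E\big[\one_{A_t}\big(\sigma_t-t-r\one\{t>1\}-r\one\{\sigma_t\le T\}\big)\big]\\
&\le\sum_{t=1}^T\E\big[\one_{A_t}\,\E[L_t(a)-re_t(a)\mid\cF_t]\big]\ \le\ 0,
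\end{align*}
where the last step is \eqref{eq:char}. If $r>\rho(a)$, then $\rho(a)$ is finite, so $\E[e_t(a)\mid\cF_t]>0$ and the inner conditional expectations are strictly negative. The sum is then negative unless every $A_t$ is null.

(ii) By \eqref{eq:char} there are $t$ and $A\in\cF_t$ with $\E[\one_A(L_t(a)-re_t(a))]>0$. For $x\in[0,a)$, let $\sigma^x$ be the first round $j\ge t$ with $y_j>x$, or $T+1$ if there is none. On each sample path, $\sigma^x=\tau_t(a)$ once $x$ is close enough to $a$. By bounded convergence, some $x<a$ satisfies
\[
\delta:=\E\big[\one_A\big(\sigma^x-t-r\one\{t>1\}-r\one\{\sigma^x\le T\}\big)\big]>0 .
\]
The integrand is nonpositive on $\{y_t>x\}$, so we may assume $A\subseteq\{y_t\le x\}$. Let $\beta_j=0$ if $A$ occurs and $t\le j<\sigma^x$, and let $\beta_j=1$ otherwise. This is an $x$-layer of cost $T-\delta$.\qed

\subsection{Proof of Lemma~\ref{lem:one}}

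Put $q=1-p$. Let $V_n(i)$ be the optimal expected cost of the last $n$ rounds when the previous value of the layer is $i\in\{0,1\}$. Then $V_0=0$ and
\[
V_n(i)=p\big(1+r(1-i)+V_{n-1}(1)\big)+q\min\big\{1+r(1-i)+V_{n-1}(1),\ ri+V_{n-1}(0)\big\}.
\]
Put $m_n=1+V_{n-1}(1)-V_{n-1}(0)$, so $m_1=1$. If $m_n\ge1-r$, the recursion gives
\[
m_{n+1}=1-pr+q\min\{m_n,r\}\ \ge\ 1-r .
\]
By induction this holds for all $n$.

Consider an unforced round with $n$ rounds left, including the current one. After a $0$ it is optimal to choose $0$, since $m_n+r>0$. After a $1$ it is optimal to choose $1$ if and only if $m_n\le r$. In the first round it is optimal to choose $1$ if and only if $m_T\le0$.

To evaluate these conditions, put $\ell_n=S_n(p)-rpS_{n-1}(p)$, with $S_0=0$. Then $\ell_1=1$ and $\ell_{n+1}=1-pr+q\ell_n$. Note also that $1-pr+qr=r+(1-2pr)$.

Clearly $m_1\le r$ if and only if $r\ge H_1(p)$. If $2pr\ge1$, then $m_n\le r$ for all $n\ge2$. If $2pr<1$, the sequences $m$ and $\ell$ agree up to and including the first index at which they exceed $r$, and both stay above $r$ afterwards. In that case $m_n\le r$ if and only if $\ell_n\le r$, that is, $r\ge S_n(p)/(1+pS_{n-1}(p))$. In both cases, $m_n\le r$ if and only if $r\ge H_n(p)$.

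Finally, if $pr<1$, then every $m_n$ is positive and $r<R_T(p)$. If $pr\ge1$, then $m_n\le r$ for all $n\ge1$, so $m_T=\ell_T$. This is nonpositive if and only if $r\ge R_T(p)$.\qed

\section{Deferred Proofs from Section~\ref{sec:cont}}\label{app:cont}

\subsection{Proof of Corollary~\ref{cor:rebill}}

Since $\xi\ge y_1$, we may replace $M$ in \eqref{eq:theta} by $M'$, which is independent of $\xi$. Also $\E[D-\max\{x,M'\}]=\int_x^DF(z)^{T-1}dz$. Conditioning on $\xi\in I\cup\{D\}$ shows that $\theta^*$ is at most the stated supremum. For the reverse inequality, take $\xi=x$ on $\{y_1\le x\}$ and $\xi=D$ elsewhere.

If $\Lambda<\infty$, the numerator is at most $D-x$, and by \eqref{eq:tail} the denominator is at least $D(D-x)/(2\Lambda)$. Thus $\theta^*\le2\Lambda/D$. In general, the numerator is at least $(D-x)F(x)^{T-1}$ and the denominator is at most $D(T-1)\bF(x)$. If $\Lambda=\infty$, then $(D-x)/\bF(x)$ is unbounded as $x\uparrow D$, while $F(x)$ stays bounded away from zero. Hence $\theta^*=\infty$.\qed

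\subsection{Proof of Theorem~\ref{thm:fee}}

(a) Let $K$ be a truthful fee. Fix $a\in(0,D)$, a round $t$, and $A\in\cF_t$ with $A\subseteq\{y_t<a\}$. Consider the strategy that reports $a$ on $A$ in the rounds $t\le j<\tau_t(a)$, and reports $D$ otherwise. It gains $\E[\one_A(g(a)L_t(a)-Ke_t(a))]$ over honesty, so this quantity is nonpositive. Since $L_t(a)=0$ on $\{y_t\ge a\}$, \eqref{eq:char} gives $K/g(a)\ge\rho(a)$. Hence $K^*\ge K_0$.

For the upper bound, assume $K_0<\infty$ and take any strategy $b$. Cut its reports into maximal constant runs. Let $A_t\in\cF_t$ be the event that a run with value less than $D$ starts in round $t$. Let $\sigma_t$ be the first revision after $t$, or $T+1$ if there is none, and put $\varepsilon_t=\one\{t>1\}+\one\{\sigma_t\le T\}$.

Fix a rational $a\in(0,D)$. On the event $A_t\cap\{b_t<a\}\in\cF_t$ we have $\sigma_t\le\tau_t(a)$, and hence $\varepsilon_t\ge e_t(a)$. On this event, therefore,
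\[
g(a)\,\E[\sigma_t-t\mid\cF_t]\le g(a)\,\E[L_t(a)\mid\cF_t]\le g(a)\rho(a)\,\E[e_t(a)\mid\cF_t]\le K_0\,\E[\varepsilon_t\mid\cF_t].
\]
Letting $a\downarrow b_t$ through the rationals gives $g(b_t)\E[\sigma_t-t\mid\cF_t]\le K_0\E[\varepsilon_t\mid\cF_t]$ on $A_t$. Summing over $t$,
\[
\E\sum_tg(b_t)=\E\sum_t\one_{A_t}g(b_t)(\sigma_t-t)\le K_0\,\E\sum_t\one_{A_t}\varepsilon_t .
\]
The last sum counts each revision at most twice, so the fee $2K_0$ is truthful.

(b) The first inequality follows from $R_T(p)\ge1/p$. For the second, fix $x\in I$ and put $p=\bF(x)$. On $\{y_1\le x\}$, which has positive probability, let the player report $x$ until a signal exceeds $x$ and report $D$ from then on. Elsewhere let her be honest. Her conditional gain is $g(x)S_T(p)-KpS_{T-1}(p)$, so truthfulness requires $K\ge g(x)R_T(p)$.

For the third inequality, assume $\Lambda_g<\infty$ and let $K=\frac T{T-1}\Lambda_g$. Given a strategy, put $G_t=\E g(b_t)$. Let $U$ and $V$ be the expected total fees for upward and downward revisions, respectively. We claim that
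\begin{equation}\label{eq:two}
U\ge\frac T{T-1}\sum_{t<T}G_t\qquad\text{and}\qquad G_T\le G_t+V\ \text{ for each }t<T.
\end{equation}
Averaging the second inequality over $t<T$ and then using the first gives $\sum_{t\le T}G_t\le U+V$, which is truthfulness.

An upward revision occurs whenever $y_{t+1}>b_t$. This event has probability $\E\bF(b_t)\ge G_t/\Lambda_g$, which proves the first claim. If there is no downward revision, then $g(b_T)\le g(b_t)$. If there is one, its fee is at least $\Lambda_g\ge g(b_T)$. Taking expectations proves the second claim.\qed

\subsection{Proof of Theorem~\ref{thm:scale}}

It suffices to verify \eqref{eq:two} for this mechanism, with $g(x)=D-x$. If $y_{t+1}>b_t$, there is an upward revision whose fee is at least $\kappa y_{t+1}$. By \eqref{eq:tail},
\[
U\ge\frac{\kappa D}{2\Lambda}\sum_{t<T}G_t\ge\frac T{T-1}\sum_{t<T}G_t .
\]
Next, $D-b_T\le D-b_t+\sum_{j\ge2}\max\{b_{j-1}-b_j,0\}$. A downward revision in round $j$ costs $\kappa b_{j-1}\ge b_{j-1}-b_j$. Hence $G_T\le G_t+V$.\qed

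\section{Deferred Proofs from Section~\ref{sec:multi}}\label{app:multi}

\subsection{Proof of Theorem~\ref{thm:multi}}

Fix a player $i$, drop her index except in $r_i$, and put $B=W-D>0$. Then
\[
c'(x)=\frac{CB}{(x+B)^2},\qquad g(x)=c(D)-c(x)=\frac CW\cdot\frac B{x+B}\,(D-x).
\]
Consequently, for $x\in[0,D]$,
\begin{equation}\label{eq:sand}
(1-w)\frac CW(D-x)\ \le\ g(x)\ \le\ \frac CW(D-x),
\end{equation}
with equality on the right at $x=0$.

(a) Honesty is optimal if and only if $\E\sum_tg(b_t)\le r\,\E\sum_{t\ge2}|b_t-b_{t-1}|$ for every strategy $b$. If $g(x)$ is replaced by $\lambda(D-x)$ with $\lambda>0$, then Theorem~\ref{thm:main} says that this holds exactly when $r\ge\lambda\rho(D)$. Both bounds now follow from \eqref{eq:sand}.

Suppose the signals take values in $\{0,D\}$ and $r<\frac CW\rho(D)$. By \eqref{eq:char} there are $t$ and an event $A\in\cF_t$ contained in $\{y_t=0\}$ such that $\E[\one_A(\frac CWL_t(D)-re_t(D))]>0$. Let the player report $0$ on $A$ in the rounds $t\le j<\tau_t(D)$, and $D$ otherwise. This is feasible and gains $D$ times that expectation, so honesty is not optimal.

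(b) Write $\hat r$ for the supremum in the statement. Call a strategy \emph{lazy} if $b_t=\max\{b_{t-1},y_t\}$ for all $t\ge2$. Suppose its first report is $x\in I$. For $z\ge x$, its $z$-layer is $0$ until a signal exceeds $z$, and $1$ from then on. Its expected gain over honesty, conditional on $\cF_1$, is therefore
\begin{equation}\label{eq:lazy}
\int_x^D\Big(c'(z)S_T(\bF(z))-r\big(1-F(z)^{T-1}\big)\Big)\,dz .
\end{equation}
Each $x\in I$ is a feasible first report with positive probability, so $r_i\ge\hat r$.

For the converse, assume $\hat r<\infty$ and take $r=\hat r$. As $z$ increases, $S_T(\bF(z))$ is nondecreasing and $1-F(z)^{T-1}$ is nonincreasing. So for every $z\in I$,
\[
\hat r\ \ge\ \frac{g(z)}{D-z}\,R_T(\bF(z))\ \ge\ \frac{z+B}{W}\cdot\frac{c'(z)}{\bF(z)} .
\]
Since $B/W=1-w\ge1/2$, this gives $\hat r/c'(z)\ge1/(2\bF(z))$. Letting $z\uparrow D$ in the same bound gives
\[
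\hat r\ \ge\ \frac{c'(D)}{\Pr(y_1=D)}\ \ge\ \frac{c'(D)}{(1-w)^2}\ =\ c'(0).
\]
As $c'$ is decreasing, we also have $\hat r/c'(z)\ge1$. Together these show that $\hat r/c'(z)\ge H_n(\bF(z))$ for all $n\ge1$ and $z\in I$.

As in Lemma~\ref{lem:basic}, the cost of a strategy equals $\int_0^Dc'(z)\,J_{\hat r/c'(z)}(\beta^z)\,dz$. At levels $z\notin I$ the layer is all ones. At levels $z\in I$, Lemma~\ref{lem:one} shows that after the first round it is optimal to change the layer only when forced. Hence every strategy costs at least as much as the lazy strategy with the same first report. If that report is $D$, the lazy strategy is honest. Otherwise its gain \eqref{eq:lazy} is nonpositive by the definition of $\hat r$. Thus $r_i\le\hat r$.

(c) By \eqref{eq:sand}, $\Lambda_g\le\frac CW\Lambda$. Apply Theorem~\ref{thm:fee}(b) to each player.\qed

\end{document}
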